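# ON THE NUMBER OF CRITICAL POINTS TO PERTURBED SECOND-ORDER CONE AND SEMIDEFINITE PROGRAMS UNDER BD-REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opazo, Outrata, and Ramírez characterized strong regularity at local solutions of second-order cone programs by a coderivative test, assuming that strict complementarity fails in at most one block. Their repair of the vertex case uses only the B-subdifferential of the projection. We ask what the B-subdifferential test (BD-regularity) guarantees when strict complementarity fails in $d$ blocks of a $C^2$ program with second-order cone and semidefinite constraints. If it fails by $p_1\ge\dots\ge p_d$ eigenvalues, a BD-regular KKT pair splits under small perturbations into at most $M=2\prod_{j\ge2}(p_j+1)$ pairs. At a local solution the bound is $M-1$, and the form in the strong second-order condition has at most $d-1$ negative eigenvalues. We construct quadratic programs attaining $d-1$ for every $d$, and $M-1$ for $d=2$. The exact maximum at a local solution is thus five for two second-order cones of defect two, and $2p+1$ for two semidefinite cones of defect $p$. For $d\ge3$ a gap between our upper and lower bounds on the count remains in general.

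**Key words.** second-order cone programming, semidefinite programming, B-subdifferential, strong regularity, strict complementarity

**AMS subject classifications.** 90C22, 90C31, 90C33

## 1. Introduction.

Consider the program

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x);\quad g^j(x)\in K_j,\quad j=1,\dots,J,\tag{P}$$

with twice continuously differentiable data. Each *block* $K_j\subset\mathbb V_j$ is one of the following:

- a second-order cone $\mathcal Q_{m+1}=\{s\in\mathbb R^{m+1}: s_0\ge\|\bar s\|\}$ with $m\ge2$, of *rank* $p=2$;
- a semidefinite cone $\mathbb S^p_+$ with $p\ge1$, of rank $p$.

The cone $\mathcal Q_2$ is a product of two half-lines and counts as two blocks. We write $K=\prod K_j$ and $\mathbb V=\prod\mathbb V_j$, and $P$ denotes the projection onto $K$ or onto one of its blocks.

In a block of rank $p$, every vector has a spectral decomposition $z=\sum_{i=1}^p\lambda_ic_i$. The *frame* $(c_i)$ is given by $c_i=u_iu_i^\top$ for an orthonormal basis $(u_i)$, or by $c_{1,2}=(1,\pm w)/\sqrt2$ for a unit vector $w$. It splits the space orthogonally into the lines $\mathbb V_{ii}=\mathbb Rc_i$ and the spaces $\mathbb V_{ik}=\mathbb R(u_iu_k^\top+u_ku_i^\top)$, or $\mathbb V_{12}=\{c_1,c_2\}^\perp$, respectively.

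With $L(x,y)=f(x)-\langle y,g(x)\rangle$, the perturbed KKT system is

$$\eta=D_xL(x,y),\qquad K\ni g(x)-\nu\ \perp\ y\in K.\tag{1.1}$$

For $\nu=0$, the $x$-components of its solutions form the set $S(\eta)$ of critical points. Let $(x^*,y^*)$ solve (1.1) for $(\eta,\nu)=0$, and put $z^*=g(x^*)-y^*$.

**DEFINITION 1.1.** *The* defect *of block $j$ is the number of zero eigenvalues of $z^{*j}$. The block is* weak *if its defect is positive, that is, if strict complementarity fails in it.*

For a second-order cone, cases 4 and 5 of [1, 2] have defect one. Case 6, where $g^j(x^*)=y^{*j}=0$, has defect two.

**DEFINITION 1.2.** *The pair $(x^*,y^*)$ is* BD-regular *if, for every $W$ in the B-subdifferential $\partial_BP(z^*)$, the system*

$$0=D^2_{xx}L(x^*,y^*)v+Dg(x^*)^\top(b-Dg(x^*)v),\qquad Dg(x^*)v=Wb\tag{1.2}$$

*has only the solution $(v,b)=0$.*

This is the standard hypothesis of the semismooth Newton method [3], and it implies that $x^*$ is nondegenerate. Let $C(x^*)$ be the critical cone. On its span $Sp(C(x^*))$ consider the usual second-order form

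$$Q_0(h)=h^\top D^2_{xx}L(x^*,y^*)h+\sum_j\ \sum_{\lambda_i>0>\lambda_k}\frac{|\lambda_k|}{\lambda_i}\,\|(Dg^j(x^*)h)_{ik}\|^2,$$

where the eigenvalues and components refer to $z^{*j}$. At a nondegenerate local solution one has (see [4, 5])

$$Q_0(h)\ge0\quad\forall h\in C(x^*).\tag{1.3}$$

The strong second-order sufficient condition requires $Q_0$ to be positive definite on $Sp(C(x^*))$.

Outrata and Ramírez [1], with the corrections of Opazo, Outrata, and Ramírez [2], characterized strong regularity at a local solution by the test (1.2) with the coderivative of $P$ in place of $\partial_BP$. They treated second-order cone programs with at most one weak block. Chen, Chen, Sun, and Zhu [6] removed this restriction, the semidefinite case followed in [7], and Ma and Sun [8] removed local optimality.

The repair of case 6 in [2], however, produces a singular element of the smaller set $\partial_BP(0)$. This suggests asking how much survives when only Definition 1.2 is assumed. For linear semidefinite programs, BD-regularity is equivalent to strong regularity (Chan and Sun [9]). For nonlinear ones, the characterization of Sun [10] uses Clarke's Jacobian. With scalar constraints the two notions are known to differ [11], and $d$ weak constraints allow at most $2^d$ solutions, as for nondegenerate linear complementarity problems [12].

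Our upper bounds depend neither on the dimensions of the cones nor on the largest defect.

**THEOREM 1.3.** *Let $(x^*,y^*)$ be BD-regular, with $d\ge1$ weak blocks of defects $p_1\ge\dots\ge p_d$. Put $M=2\prod_{j=2}^d(p_j+1)$.*

(i) *Some neighborhood of $(x^*,y^*)$ contains at most $M$ solutions of (1.1), for every sufficiently small $(\eta,\nu)$.*

(ii) *If $x^*$ is a local solution of (P), then $M$ can be replaced by $M-1$. Moreover, $Q_0$ is nonsingular on $Sp(C(x^*))$ and has at most $d-1$ negative eigenvalues there.*

The examples minimize a quadratic form $f$ over $K$, with $g(x)=x$ and $(x^*,y^*)=0$, so each defect equals the rank of its block. Since $S(t\eta)=tS(\eta)$ for $t>0$, any count attained for one $\eta$ is attained arbitrarily near the origin.

**THEOREM 1.4.** *Let $K$ be any product of $d$ blocks of ranks $p_1\ge\dots\ge p_d$, and put $p_j=0$ for $j>d$. For each of (i)–(iii) there are a quadratic form $f$ and a vector $\eta$ such that the origin is BD-regular, is the unique minimizer of $f$ over $K$, and the following holds.*

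(i) *If $d=2$, then $|S(\eta)|=2p_2+1=M-1$.*

(ii) *$Q_0$ has exactly $d-1$ negative eigenvalues, and $|S(\eta)|\ge2^d-1$. This number equals $M-1$ if $p_2\le1$.*

(iii) *$|S(\eta)|\ge\prod_{1\le i\le d/2}(2p_{2i}+1)$.*

*If the origin need not be a minimizer, then $|S(\eta)|=M$ is attained with a BD-regular origin whenever $p_2\le1$ or $p_1=p_2=2>p_3$.*

Thus the one-block restriction of [1, 2], removable for the coderivative test, is necessary for the B-subdifferential test, and the loss at the second block is determined exactly. For instance, the form

$$\tfrac12\|x^1\|^2+\tfrac12\|x^2\|^2-\tfrac25(x^1_0-x^2_0)^2$$

has a BD-regular minimizer over $\mathcal Q_3\times\mathcal Q_3$ that splits into five critical points. With two semidefinite blocks the count is unbounded as their orders grow.

For $d\ge3$ blocks of defect $p\ge2$ we do not determine the maximum at a local solution. It lies between $(2p+1)^{\lfloor d/2\rfloor}$ and $2(p+1)^{d-1}-1$. Proposition 3.1 shows that the smaller order is the right one for the class of programs used in our examples.

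Theorem 1.3 is proved in section 2 and Theorem 1.4 in section 3.

## 2. Bounding the number of critical points.

We first collect some facts about one block of rank $p$. Let $n_+(z)$ and $n_-(z)$ count the positive and negative eigenvalues of $z$. The projection $P(z)=\sum(\lambda_i)_+c_i$ is differentiable exactly where no eigenvalue vanishes. There it is smooth, and $DP(z)$ multiplies $\mathbb V_{ik}$ by (see [13])

$$\frac{(\lambda_i)_++(\lambda_k)_+}{|\lambda_i|+|\lambda_k|}.\tag{2.1}$$

A face $F$ of rank $r$ is the face generated by $c_1+\dots+c_r$ for some frame. Its complementary face $F^\triangle=K\cap F^\perp$ has rank $p-r$. Put

$$\mathcal R(r)=\bigcup_{\operatorname{rank}F=r}(F-F^\triangle)=\{z: n_+(z)\le r,\ n_-(z)\le p-r\},$$

$$\mathcal W(r)=\operatorname{cl}\{DP(z): n_+(z)=r,\ n_-(z)=p-r\}.$$

Then $\partial_BP(0)=\bigcup_r\mathcal W(r)$. Each $\mathcal W(r)$ is connected, because the set of frames is connected. For several blocks, $r$ is a vector and these sets are products. A *box* $I$ is a product of integer intervals, and $\mathcal R(I)=\bigcup_{r\in I}\mathcal R(r)$.

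We shall use automorphisms $G$ of a block. These are congruences for $\mathbb S^p_+$, and positive multiples of cone-preserving Lorentz transformations for $\mathcal Q_{m+1}$. They preserve $n_\pm$ and have two further properties.

(A) *For $X,Y\in K$ there is $G$ such that $G^{-1}X$ and $G^\top Y$ have a common frame.* For matrices, first bring $X$ to the form $\operatorname{diag}(I,0)$. A block triangular congruence preserving this form then removes $Y_{12}$, whose range lies in that of $Y_{11}$. Finally diagonalize the two diagonal blocks orthogonally. Two vectors of $\mathcal Q_{m+1}$ lie in a copy of $\mathcal Q_3\cong\mathbb S^2_+$, whose automorphisms extend.

(B) *For $i\ne k$ and $\alpha\in\mathbb V_{ik}$ there is a group of automorphisms $e^{tT}$ with $Tc_i=T^\top c_k=\alpha$, such that $T$ and $T^\top$ annihilate the other frame vectors.* For matrices use elementary shears. For $\mathcal Q_{m+1}$ take $T=\alpha c_i^\top+c_k\alpha^\top$.

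A *model* is a mapping $\Psi(u,z)=\Theta(u,P(z),P(-z))$ from a neighborhood of $0$ in $\mathbb R^l\times\mathbb V$ to a space of the same dimension, with $\Theta$ of class $C^1$. It is *regular* if

$$\Psi_W(u,z)=D\Theta(0)(u,Wz,(W-I)z)$$

is nonsingular for every $W\in\partial_BP(0)$. In that case $\det\Psi_W$ has a constant sign $\sigma(r)$ on $\mathcal W(r)$. Two operations on regular models will be needed.

*Reduction.* The difference between $\Psi$ and $D\Theta(0)(u,P(z),P(-z))$ has arbitrarily small Lipschitz constant near $0$. Also, $D_u\Theta(0)$ is injective. After a linear change of coordinates in the target, the homogeneous mapping therefore reads $(u+N_0(z),N(z))$, with $N_0$ Lipschitz and

$$N(z)=A_1P(z)+A_2P(-z).$$

The model $N:\mathbb V\to\mathbb V$ is regular, with sign function $\pm\sigma$.

*Localization.* Given $\bar z$ in a block, let $\mathbb B$ be the span of the face generated by the $c_i$ with $\lambda_i(\bar z)=0$. Unless it is trivial, this face is again a block; denote the projection onto it by $P_{\mathbb B}$. Near $\bar z$ there are smooth coordinates $(w,\zeta)\in\mathbb B^\perp\times\mathbb B$ in which

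$$z=a(w)+U(w)\zeta,\qquad P(z)=P(a(w))+U(w)P_{\mathbb B}(\zeta),\qquad n_\pm(z)=n_\pm(\bar z)+n_\pm(\zeta).$$

Here $a(0)=\bar z$, $U(0)$ is the inclusion, and $a$, $P\circ a$, $U$ are smooth. For $\bar z=\operatorname{diag}(Z,0)$ with $Z$ invertible, take $z=e^{\Omega}\operatorname{diag}(Z+w_1,\zeta)e^{-\Omega}$, where $\Omega$ is skew with zero diagonal blocks and off-diagonal block $w_2$. For a second-order cone with one zero eigenvalue, use the frame and the two eigenvalues as coordinates. The other cases are trivial.

It follows that $\partial_BP(\bar z)$ consists of the operators $W_*\oplus W_0$, where $W_0\in\partial_BP_{\mathbb B}(0)$ and $W_*$ is given on $\mathbb B^\perp$ by (2.1). In these coordinates, applied blockwise, $N$ becomes a regular model on $\mathbb B$ with sign function $r\mapsto\pm\sigma(n_+(\bar z)+r)$.

The following lemma is a nonpolyhedral counterpart, for part of the space, of Robinson's theorem on coherent orientation [14]. Its proof borrows Krein's idea that eigenvalues of definite type remain real until opposite types meet; see [15].

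**LEMMA 2.1** (auxiliary lemma). *Let $\Psi$ be a regular model whose sign function is constant on a box $I$. Then there is $c>0$ such that*

$$\|\Psi(u,z)-\Psi(u',z')\|\ge c\,\|(u,z)-(u',z')\|$$

*for all $(u,z),(u',z')\in\mathbb R^l\times\mathcal R(I)$ near the origin.*

*Proof.* We use induction on the sum of the ranks. With no blocks, this is the inverse function theorem. By reduction it suffices to treat $N$. The case $\dim\mathbb V=1$ is immediate, so let $\dim\mathbb V\ge2$.

Localization at $\bar z\in\mathcal R(I)\setminus\{0\}$ lowers the sum of the ranks and replaces $I$ by the box of those $r$ with $n_+(\bar z)+r\in I$. Hence the estimate holds near every such $\bar z$. By homogeneity and compactness, it remains to prove that $N$ is injective on $\mathcal R(I)$.

Let $\mathcal G(r)$ be the union of the sets $F\times F^\triangle$ with $\operatorname{rank}F=r$. It is the image of $\mathcal R(r)$ under the bi-Lipschitz mapping $z\mapsto(P(z),P(-z))$. Put $\Lambda=\ker(A_1,A_2)$, so that $\dim\Lambda\ge\dim\mathbb V$. Call a pair $\omega,\omega'\in\bigcup_{r\in I}\mathcal G(r)$ a *collision* if $0\ne\omega-\omega'\in\Lambda$. Local injectivity at unit vectors gives a constant $c'$ such that every collision satisfies

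$$\|\omega\|+\|\omega'\|\le c'\|\omega-\omega'\|.\tag{2.2}$$

We shall show that no collision exists.

*Step 1: the normal form of a collision.* Fix a block, of rank $p$, and suppress its index. Let $\omega\in F\times F^\triangle$ and $\omega'\in F'\times F'^\triangle$, where the ranks $\rho,\rho'$ lie in the corresponding interval of $I$.

If $0\ne X\in F\cap F'$, adding $t(X,0)$ to both points contradicts (2.2) as $t\to\infty$. Likewise $F^\triangle\cap F'^\triangle=\{0\}$. Consequently,

$$\rho+\rho'=p\quad\text{for every such choice of }F,F'.\tag{2.3}$$

Moreover, $F=GF_0$ and $F'=GF_0^\triangle$ for an automorphism $G$, where $F_0$ is generated by $c_1+\dots+c_\rho$. Applying (A) inside $F_0$ and $F_0^\triangle$, we may write

$$\omega=\Big(G\sum_{i\le\rho}x_ic_i,\ G^{-\top}\sum_{k>\rho}y_kc_k\Big),\qquad \omega'=\Big(G\sum_{k>\rho}x_kc_k,\ G^{-\top}\sum_{i\le\rho}y_ic_i\Big),\tag{2.4}$$

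with nonnegative coefficients. Put $\kappa_i=x_iy_i$ for $1\le i\le p$. We claim that

$$\kappa_i>0\quad(i\le\rho)\qquad\text{if }\rho>p/2,\tag{2.5}$$

$$\kappa_i\ne\kappa_k\quad(i\le\rho<k).\tag{2.6}$$

If (2.5) failed, we would have $\omega\in\mathcal G(\rho-1)$ or $\omega'\in\mathcal G(\rho'+1)$. Both ranks lie in the interval, so this contradicts (2.3).

Suppose that $\kappa_i=\kappa_k$ in (2.6). In a copy of $\mathbb S^2$ with diagonal frame $c_i,c_k$, put

$$a=(\sqrt{x_i}\cosh t,\ \sqrt{x_k}\sinh t),\qquad b=(-\sqrt{y_i}\sinh t,\ \sqrt{y_k}\cosh t),$$

$$a'=(\sqrt{x_i}\sinh t,\ \sqrt{x_k}\cosh t),\qquad b'=(\sqrt{y_i}\cosh t,\ -\sqrt{y_k}\sinh t).$$

Then $a\perp b$ and $a'\perp b'$. Replace the terms with indices $i,k$ in (2.4) by $(aa^\top,bb^\top)$ and $(a'a'^\top,b'b'^\top)$. This preserves the difference, as well as membership in $\mathcal G(\rho)$ and $\mathcal G(\rho')$. The resulting family is unbounded unless $x_i=x_k=y_i=y_k=0$, in which case we insert $(tc_i,0)$ in both points instead. Either way (2.2) is contradicted, which proves (2.6).

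When $0<\rho<p$, each of the two groups of numbers $\kappa$ depends continuously on $\omega=(X,Y)$ and $\omega'=(X',Y')$. For matrices, they are the $\rho$ largest eigenvalues of $XY'$ and the $p-\rho$ largest of $X'Y$. For a second-order cone, they are $\langle X,Y'\rangle$ and $\langle X',Y\rangle$.

*Step 2: orienting the differences.* For $\rho\ge p/2$, let $\Sigma(\rho)$ be the set of differences $(D,E)=\omega-\omega'$ of pairs (2.4) that satisfy (2.5), (2.6), and

$$\min_{k>\rho}\kappa_k<\min_{i\le\rho}\kappa_i\qquad\text{if }\rho=p/2.\tag{2.7}$$

On $\Sigma(\rho)$ we always have $\kappa_i>0$ for $i\le\rho$, so $n_+(D)=n_-(E)=\rho$. We claim that

$$\Sigma(\rho)\cap-\Sigma(\rho)=\emptyset.\tag{2.8}$$

A common element would also have $n_-(D)=n_+(E)=\rho$. Thus $\rho=p/2$, and all coefficients in (2.4) are positive.

For matrices, the numbers $\kappa$ are then the eigenvalues of $-DE$. By (2.7), the form $E$ is positive definite on the eigenspace of the smallest one. The same would hold for $-E$, which is impossible.

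For a second-order cone, let $R=\operatorname{diag}(1,-I_m)$. Then $G^{-\top}=\mu RGR$ for some $\mu>0$, and

$$D-\tau RE=G\big((x_1-\tau\mu y_2)c_1+(\tau\mu y_1-x_2)c_2\big).$$

Since $\kappa_2<\kappa_1$, this vector lies in $\operatorname{int}K$ for some $\tau>0$ and in $-\operatorname{int}K$ for no $\tau>0$. This cannot hold for both $(D,E)$ and $-(D,E)$, so (2.8) follows.

Now suppose that a collision exists, with difference $\xi$. By Step 1 there are signs $\varepsilon_j$ and ranks $\rho_j\ge p_j/2$ such that

$$(D_j,E_j):=\varepsilon_j\xi^j\in\Sigma(\rho_j),$$

and both $\rho_j$ and $p_j-\rho_j$ lie in the $j$th interval of $I$.

*Step 3: a path from $\xi$ to $-\xi$.* Both $D_j$ and $E_j$ have at most $\rho_j$ eigenvalues of either sign. Hence there are faces $H_j,H_j'$ of rank $p_j-\rho_j$ with $D_j\perp H_j$ and $E_j\perp H_j'$. For matrices these come from isotropic subspaces. Since $p_j-\rho_j\le p_j/2$,

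$$\dim H_j+\dim H_j'\le\dim\mathbb V_j-1.$$

For $\vartheta\in\Lambda$, let $\pi(\vartheta)$ collect the orthogonal projections of the vectors $\varepsilon_j\vartheta^j$ onto $\operatorname{span}H_j\times\operatorname{span}H_j'$. We have $\pi(\xi)=0$. The induced mapping on $\Lambda/\mathbb R\xi$ goes from a space of dimension at least $\dim\mathbb V-1\ge1$ to one of dimension at most $\dim\mathbb V-1$. So it has a nontrivial kernel or is bijective. In either case there is $\vartheta\in\Lambda\setminus\mathbb R\xi$ with $\pi(\vartheta)\in\prod_j(-H_j)\times H_j'$.

For $t\in[0,\pi]$ put $\xi(t)=\xi\cos t+\vartheta\sin t\in\Lambda\setminus\{0\}$, and write $\varepsilon_j\xi^j(t)=(D_j(t),E_j(t))$. Then $D_j(t)$ is nonpositive on $H_j$ and $E_j(t)$ is nonnegative on $H_j'$. Therefore

$$n_+(D_j(t))\le\rho_j,\qquad n_-(E_j(t))\le\rho_j.\tag{2.9}$$

*Step 4: continuation.* Let $\mathcal T$ be the set of $t\in[0,\pi]$ such that $\varepsilon_j\xi^j(t)\in\Sigma(\rho_j)$ for all $j$. It contains $0$.

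The set $\mathcal T$ is closed. Along a convergent sequence in $\mathcal T$, the corresponding collisions are bounded by (2.2). A limit of them is a collision to which Step 1 applies with the same ranks, so it satisfies (2.5) and (2.6). Inequality (2.7) passes to the limit in its weak form and is strict by (2.6).

To see that $\mathcal T$ is open, fix $t\in\mathcal T$ and a block. Consider the mapping

$$(\tilde G,X,Y',X',Y)\mapsto\big(\tilde G(X-X'),\ \tilde G^{-\top}(Y-Y')\big),$$

with $X,Y'\in\operatorname{span}F_0$ and $X',Y\in\operatorname{span}F_0^\triangle$, near the data in (2.4). To compute its derivative we may take $G=I$. Variations of the last four arguments produce all components except those in $\mathbb V_{ik}\times\mathbb V_{ik}$ with $i\le\rho<k$. There, by (B), variations of $\tilde G$ produce

$$(x_i\alpha-x_k\beta,\ -y_k\alpha+y_i\beta),\qquad\alpha,\beta\in\mathbb V_{ik}.$$

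The coefficient matrix has determinant $\kappa_i-\kappa_k\ne0$, so the derivative is surjective.

For $t'$ near $t$, the pair $(D(t'),E(t'))$ therefore has such a representation with nearby data. In particular, $X$ and $Y'$ remain in the relative interior of $F_0$. They already account for $\rho$ positive eigenvalues of $D(t')$ and $\rho$ negative eigenvalues of $E(t')$. Hence (2.9) forces $X',Y\in F_0^\triangle$. By (A) we recover the form (2.4), and (2.5)–(2.7) persist by continuity. Thus $\mathcal T$ is open.

We conclude that $\mathcal T=[0,\pi]$. Since $\xi(\pi)=-\xi$, this contradicts (2.8). ∎

The next lemma is the reason why $p_1$ does not appear in $M$. Degree theory for such mappings was used earlier in [13, 8].

**LEMMA 2.2.** *The sign function of a regular model changes at most once when one coordinate $r_j$ runs from $0$ to $p_j$ and the others are fixed.*

*Proof.* Replacing the projections in the other blocks by fixed elements of $\mathcal W(r_k)$ leaves a regular model with one block. If its sign changes twice, then localization and reduction give a model $N$ of some rank $p\ge2$ whose signs, up to a common factor, are $(+,-,\dots,-,+)$.

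The mapping $N$ is linear and nonsingular on each of $K$ and $-K$. Put $C_\pm=N(\pm\operatorname{int}K)$. The open set $O=\mathbb V\setminus(K\cup-K)$ is connected, and its closure $\mathcal R([1,p-1])$ contains $\pm\partial K$. By Lemma 2.1 and homogeneity, $N$ is injective on this closure. Thus $N(O)$ misses $\partial C_\pm$, and it is contained in each of the cones $C_\pm$ that it meets.

Lemma 2.1 also gives $\|N(z)\|\ge c\|z\|$, so $N$ has a global degree. For $w$ outside the null set $N(\{z:\text{some }\lambda_i(z)=0\})$,

$$\deg N=\mathbf 1_{C_+}(w)+\mathbf 1_{C_-}(w)-\mathbf 1_{N(O)}(w).$$

Two closed pointed convex cones cannot cover $\mathbb V$, so $\deg N\le0$. Hence almost every $w\in C_+$ lies in $N(O)\setminus C_-$. By symmetry $N(O)$ meets $C_-$, and so $N(O)\subset C_-$. This is a contradiction. ∎

*Proof of Theorem* 1.3. Through $z=g(x)-\nu-y$, the solutions of (1.1) correspond bijectively to those of

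$$\Phi(x,z):=\big(Df(x)-Dg(x)^\top P(-z),\ g(x)-P(z)\big)=(\eta,\nu).$$

Put $A=Dg(x^*)$. The linearizations of $\Phi$ at $(x^*,z^*)$ are

$$\Phi_W(v,b)=\big(D^2_{xx}L(x^*,y^*)v+A^\top(I-W)b,\ Av-Wb\big),\qquad W\in\partial_BP(z^*),$$

and their kernels are described by (1.2). Localization at $z^*$ therefore turns $\Phi$ into a regular model on $\mathbb B=\mathbb B_1\times\dots\times\mathbb B_d$, with ranks $p_1,\dots,p_d$.

For each $(r_2,\dots,r_d)$, Lemma 2.2 divides the range of $r_1$ into at most two intervals of constant sign. This gives at most $M$ boxes, whose regions cover $\mathbb B$. By Lemma 2.1 each region carries at most one nearby solution. Assertion (i) follows.

For (ii), let $\mathbb T$ be the range of $W_*$, which is the lineality space of the tangent cone to $K$ at $g(x^*)$. Nonsingularity of $\Phi_W$ for $W_0=0$ gives nondegeneracy, $A\mathbb R^n+\mathbb T=\mathbb V$. For a subspace $U\subset\mathbb B$ put $Z(U)=A^{-1}(\mathbb T\oplus U)$. Then

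$$C(x^*)=A^{-1}\big(\mathbb T+(K\cap\mathbb B)\big),\qquad Sp(C(x^*))=Z(\mathbb B).$$

From now on, faces and orthogonal complements are taken in $\mathbb B$.

Eliminating from $\Phi_W$ the component of $b$ in the range of $W$ leaves a saddle-point matrix with a surjective constraint block. Hence

$$\operatorname{sign}\det\Phi_W=(-1)^{\dim\mathbb V}\operatorname{sign}\det Q_W,\tag{2.10}$$

where $Q_W$ is the form on $Z(\operatorname{rge}W_0)$ given by

$$Q_W(h)=Q_0(h)+\langle(Ah)_{\mathbb B},(W_0^\dagger-I)(Ah)_{\mathbb B}\rangle.$$

Let $F$ be a product of faces of ranks $r$. By (2.1), for each $t\in[0,\infty]$ the set $\mathcal W(r)$ contains the operator equal to $1$ on $\operatorname{span}F$, to $0$ on $\operatorname{span}F^\triangle$, and to $1/(1+t)$ on the remaining subspace $U'$. For $t=\infty$, (2.10) shows that $Q_0$ is nonsingular on $Z(\operatorname{span}F)$. For finite $t$, it shows that $Q_0(h)+t\|(Ah)_{U'}\|^2$ is nonsingular on $Z((F^\triangle)^\perp)$. The index (number of negative eigenvalues) of this form is thus independent of $t$. Comparing $t=0$ with large $t$ by a Schur complement, we find that

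$$Q_0\text{ has the same index on }Z(\operatorname{span}F)\text{ and on }Z((F^\triangle)^\perp).\tag{2.11}$$

Fix frames, let $F_r$ be generated by the first $r_j$ frame vectors in each block, and let $\iota(r)$ be the index (2.11) for $F_r$. Suppose that $r'$ arises from $r$ by increasing one coordinate by one. Then $\operatorname{span}F_{r'}$ contains $\operatorname{span}F_r$ and meets $(F_r^\triangle)^\perp$ in a hyperplane. Hence $\iota(r')-\iota(r)\in\{0,1\}$. By (2.10) each increase changes the sign $\sigma$. Lemma 2.2 shows that $\iota$ increases by at most one along each coordinate line.

Now let $x^*$ be a local solution. We claim that $Q_0$ is positive definite on $Z(\operatorname{span}F)$ for every face $F$ of the first block, the other faces being $\{0\}$. By nonsingularity it suffices to prove semidefiniteness, and we use induction on the rank of $F$. Let $h\in Z(\operatorname{span}F)$ and $D=(Ah)_{\mathbb B}$.

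If $D\in F\cup-F$, then $Q_0(h)\ge0$ by (1.3). Otherwise $D$ has eigenvalues of both signs, so it is orthogonal to an extreme ray $\mathbb R_+c$ of $F$. The face $F'=F\cap c^\perp$ has smaller rank, and $D\in(F'^\triangle)^\perp$. Then $Q_0(h)\ge0$ by the induction hypothesis and (2.11). This proves the claim.

Thus $\iota=0$ on the line $r_2=\dots=r_d=0$. This line needs only one box, which lowers the count to $M-1$. From its endpoint we reach $(p_1,\dots,p_d)$ along $d-1$ further lines. The index of $Q_0$ on $Z(\mathbb B)$ is therefore at most $d-1$. ∎

The proof of (i) does not use the symmetry of the Hessian. It applies equally to variational inequalities in which $Df$ is replaced by any $C^1$ mapping.

## 3. Constructing the examples.

In each block let $e=\sum_ic_i$, which does not depend on the frame. Put $t_j(x)=\langle e,x^j\rangle$, the sum of the eigenvalues of $x^j$. For a symmetric $d\times d$ matrix $B$ consider

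$$\operatorname*{Min}_{x\in K}\ f(x)=\tfrac12\|x\|^2+\tfrac12\,t(x)^\top B\,t(x).\tag{3.1}$$

At the origin, (1.2) reads $b^j=-(Bt(v))_j\,e$ and $v=Wb$. By (2.1), $\langle e,W_je\rangle=r_j$ for $W_j\in\mathcal W(r_j)$. Hence the origin is BD-regular if and only if

$$\det(I+\operatorname{diag}(r)B)\ne0\quad\text{for all integers }0\le r_j\le p_j.\tag{3.2}$$

Furthermore, $x\in S(\eta)$ if and only if $x^j=P(\eta^j-(Bt(x))_j\,e)$ for all $j$. Thus $x\mapsto t(x)$ is a bijection from $S(\eta)$ onto the set of solutions of

$$t_j=\sum_{i=1}^{p_j}\big(\lambda_i(\eta^j)-(Bt)_j\big)_+,\qquad j=1,\dots,d.\tag{3.3}$$

*Proof of Theorem* 1.4. (i) Write $p=p_1$, $q=p_2$, $\gamma=p+\frac12$, and take

$$f(x)=\tfrac12\|x\|^2-\frac{(t_1(x)-t_2(x))^2}{2\gamma}.$$

The determinant in (3.2) equals $1-(r_1+r_2)/\gamma$, which never vanishes. On $K$ we have $(t_1-t_2)^2\le t_1^2+t_2^2\le p\|x\|^2$, so $f(x)\ge\|x\|^2/(4\gamma)$.

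Put $\theta=(q+\frac12)^2/\gamma$. Give $\eta^1$ the eigenvalue $\theta$ with multiplicity $p-q$, and the eigenvalues $\theta-2k+1$ for $k=1,\dots,q$. Give $\eta^2$ the eigenvalues $2k-\theta$ for $k=1,\dots,q$. In the unknown $s=\theta+(t_1-t_2)/\gamma$, system (3.3) is equivalent to

$$\varphi(s):=(p-q)s_++\sum_{k=1}^q(s-2k+1)_+-\sum_{k=1}^q(2k-s)_+-\gamma s=-\big(q+\tfrac12\big)^2.$$

For $i=0,\dots,2q$, the slope of $\varphi$ on $[i,i+1]$ is

$$(p-q)+\lceil i/2\rceil+(q-\lfloor i/2\rfloor)-\gamma=\tfrac12(-1)^{i+1}.$$

Since $\varphi(0)=-q(q+1)$, each of the $2q+1$ midpoints $s=i+\frac12$ is a solution. By Theorem 1.3 and homogeneity there are no others.

(ii) Take $B=2(\mathbf 1\mathbf 1^\top-I)$. Then $f(x)\ge\frac12\|x\|^2$ on $K$. The determinant in (3.2) is

$$\prod_j(1-2r_j)\cdot\Big(1-\sum_j\frac{2r_j}{2r_j-1}\Big).$$

It does not vanish, since the sum is $0$ for $r=0$ and exceeds $1$ otherwise.

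Choose one frame vector $c^j$ in each block. For $h^j=\alpha_jc^j$ with $\sum\alpha_j=0$, we get $Q_0(h)=-\|\alpha\|^2$. So the index is at least $d-1$, and it equals $d-1$ by Theorem 1.3.

Take $\eta^j=c^j$. For every nonempty $\mathcal A\subset\{1,\dots,d\}$, a solution of (3.3) is given by $t_j=1/(2|\mathcal A|-1)$ for $j\in\mathcal A$ and $t_j=0$ otherwise. This yields $2^d-1$ critical points.

(iii) Add the forms from (i) for the pairs of blocks $(1,2),(3,4),\dots$. Use $\frac12\|x^d\|^2$ for the last block if $d$ is odd. Both (3.2) and (3.3) decouple, so the counts multiply.

It remains to treat an origin that is not a minimizer. For one block of rank $p$, take $B=-2$ and $\eta=-e$. Then (3.2) holds, and (3.3) has the solutions $t=0$ and $t=p/(2p-1)$. For two blocks of rank two, take

$$B=-\begin{pmatrix}5/4&1/3\\1/3&5/4\end{pmatrix}$$

and give both $\eta^j$ the eigenvalues $-1$ and $-3$. The determinant $(1-\frac54r_1)(1-\frac54r_2)-\frac19r_1r_2$ has no zero on $\{0,1,2\}^2$. Substitution shows that (3.3) has the six solutions

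$$(0,0),\quad\big(\tfrac83,0\big),\quad\big(0,\tfrac83\big),\quad\big(\tfrac{12}7,\tfrac{12}7\big),\quad\big(\tfrac{24}{11},\tfrac{12}{11}\big),\quad\big(\tfrac{12}{11},\tfrac{24}{11}\big).$$

Sums of these examples have $2^d$ or $6\cdot2^{d-2}$ critical points. These are the values of $M$ in the two stated cases. ∎

Finally, for fixed $d$ and equal ranks, no choice of $B$ improves the order of growth in (iii). The argument is Seidel's proof [16] of the asymptotic upper bound theorem for polytopes.

**PROPOSITION 3.1.** *If (3.2) holds and all ranks are at most $p$, then program (3.1) satisfies $|S(\eta)|\le2^d(p+1)^{\lfloor d/2\rfloor}$ for every $\eta$.*

*Proof.* Order the eigenvalues of $\eta^j$ decreasingly, and for $0\le k\le p_j$ put

$$\ell_{j,k}(t)=t_j+k(Bt)_j-\sum_{i\le k}\lambda_i(\eta^j).$$

System (3.3) says that all $\ell_{j,k}(t)\ge0$ and that, for some $r$, $\ell_{j,r_j}(t)=0$ for all $j$. Fix one such $r$ for each solution.

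By (3.2), the linear parts of $\ell_{1,r_1},\dots,\ell_{d,r_d}$ form a basis. Choose a linear form $a$ whose coordinates $\mu_j(r)$ in all these bases are nonzero, and put $\mathcal A(r)=\{j:\mu_j(r)<0\}$. For distinct solutions $t,t'$ with vectors $r,r'$,

$$a(t'-t)=\sum_j\mu_j(r)\,\ell_{j,r_j}(t'),$$

where the numbers $\ell_{j,r_j}(t')$ are nonnegative and not all zero.

Suppose that $\mathcal A(r)=\mathcal A(r')=\mathcal A$. If $r$ and $r'$ agree on $\mathcal A$, then $a(t'-t)>0$, and by symmetry $a(t-t')>0$, which is impossible. In the same way they cannot agree on the complement of $\mathcal A$. One of these two sets has at most $\lfloor d/2\rfloor$ elements. Hence each of the $2^d$ sets $\mathcal A$ accounts for at most $(p+1)^{\lfloor d/2\rfloor}$ solutions. ∎
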